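# Counting Bag Partitions and Unordered Factorizations Is #P-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted counting languages such as Cofola and CoLa can ask in how many ways a bag (multiset) splits into unordered parts. Short formulas give the answer when the source is a set or the parts are labelled. For a bag and $k$ unordered parts, the known formula has $2^{\Theta(\sqrt k)}$ terms. We prove that counting the partitions of a bag is #P-complete under polynomial-time Turing reductions. This holds with unary multiplicities and no constraints on the parts, whether their number is part of the input or left unrestricted. Consequently, counting the unordered factorizations of a binary integer is #P-complete, even when its prime factorization is supplied. Both results also hold for distinct parts or factors. Under the Exponential Time Hypothesis, we further show that the partitions of a bag $B$ into at most $k$ parts cannot be counted in time $2^{O(k^{1/2-\eta})}|B|^{O(1)}$ for any $\eta>0$, so the exponent $1/2$ is optimal. The proofs read partition counts as moments of a random permutation, convert these moments into exact parity tests on its cycle type, and encode a graph in the tests.

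## 1 Introduction

Lifted counting aims to exploit the symmetries of a problem so that its solutions never have to be listed. Two kinds of symmetry occur in elementary combinatorics: copies of an object may be identical, and the groups that receive them may be unlabelled. The following problems involve both.

**P1.** In how many ways can the six letters of BANANA be placed in three identical boxes, some of which may stay empty?

**P2.** In how many ways can $360$ be written as a product of integers greater than one, if the order of the factors is ignored?

Since $360=2^3\cdot3^2\cdot5$, both problems concern a *bag* with multiplicities $(3,2,1)$. With labelled boxes, the three letters of P1 could be distributed independently, giving $10\cdot6\cdot3=180$ placements. With identical boxes, Burnside's lemma gives $(180+3\cdot4+2\cdot0)/6=32$. Problem P2 drops the bound on the number of boxes and has answer $52$. It asks for a value of the *multiplicative partition function*, whose study goes back to MacMahon and Oppenheim [16].

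The Cofola language of Wang, Pu, Zhou, Wang and Kuželka [25] expresses P1 in two lines:

```
B = bag(a: 3, n: 2, b: 1)
P = partition(B, 3)
```

Their compiler reduces such programs to weighted first-order model counting (WFOMC) with polynomial weights. For a bag partition it creates one symbol per entity and part, and removes the symmetry of the parts by a lexicographic test on exponents. Their method for sharing symbols among exchangeable entities excludes partitions, and their analysis of liftability fixes the number of parts [25, Sections 5.4, 6.2 and 7]. Burnside's lemma does better than this encoding, but it still needs one term for every cycle type of a permutation of $k$ points [21]. Is there a lifted rule that counts bag partitions in polynomial time?

We show that there is none unless $\mathrm{FP}=\#\mathrm P$. The difficulty in proving this is that the input is only a list of multiplicities. It has no relations, part sizes or other constraints in which to place a hard instance. We therefore place the instance among the *symmetries* being factored out. Burnside's lemma expresses the count as an average over permutations. We show that linear combinations of such averages can restrict the cycle lengths of the permutation and their pairwise sums, and this suffices to describe a graph.

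Our results are the following. Completeness always refers to polynomial-time Turing reductions, and multiplicities are written in unary.

- **Hardness of bag partitions.** Counting the partitions of a bag is #P-complete, with the number of parts either given or unrestricted, and with equal parts either allowed or forbidden. When the number of parts is given, the same holds if every part must be a set (Theorem 1).

- **Hardness of the multiplicative partition function.** Counting the unordered factorizations of a binary integer is #P-complete, even given its prime factorization (Corollary 1).

- **The optimal exponent.** Under the Exponential Time Hypothesis, the known bound $2^{O(\sqrt k)}|B|^{O(1)}$ for `partition(B, k)` cannot be improved to $2^{O(k^{1/2-\eta})}|B|^{O(1)}$ for any $\eta>0$ (Theorem 2).

Section 2 fixes notation. Section 3 turns partition counts into parity tests, and Section 4 determines the weight of each parity pattern. Sections 5 and 6 prove the two theorems. Section 7 draws the consequences for lifted counting, Section 8 discusses earlier work, and Section 9 states what remains open.

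## 2 Preliminaries

This section defines the counting problems and the generating functions used to study them.

### 2.1 Combinatorial Notation

Let $[n]=\{1,\dots,n\}$. We identify a bag $B$ with its multiplicity vector $\mathbf m=(m_1,\dots,m_d)$, ignoring zero entries, and put $|B|=|\mathbf m|=\sum_i m_i$. A *partition* of $B$ is a multiset of nonzero vectors in $\mathbb N^d$, called *parts*, whose sum is $\mathbf m$.

There are four classical variants [4], described by a series $\gamma$ and a sign $\varepsilon$.

- Parts may be arbitrary *bags*, with $\gamma(x)=1/(1-x)$, or must be *sets* (vectors in $\{0,1\}^d$), with $\gamma(x)=1+x$.
- Equal parts may be allowed, with $\varepsilon=1$, or forbidden, with $\varepsilon=-1$.

In each variant, $p_k(\mathbf m)$ counts partitions with exactly $k$ parts, and $p(\mathbf m)=\sum_kp_k(\mathbf m)$. The *ordinary* variant has bag parts and $\varepsilon=1$. Cofola allows empty parts, so `partition(B, k)` has ordinary count $p_{\le k}(\mathbf m)=\sum_{i\le k}p_i(\mathbf m)$.

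The *order* of a nonzero power series is the least exponent with a nonzero coefficient. We call that coefficient *leading*.

### 2.2 Complexity Background

The Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, 3-SAT with $n$ variables has no $O(2^{cn})$-time algorithm. We use two known results.

- **(F1)** Counting the independent sets of a graph is #P-hard [20, 24].
- **(F2)** Under ETH, no $2^{o(r)}$-time algorithm decides whether an $r$-vertex graph of maximum degree three has an independent set of a given size [11, 12].

### 2.3 Cycle Types and Moments

A *cycle type* $\lambda$ is a finitely supported sequence $(c_1,c_2,\dots)$ of nonnegative integers, where $c_j$ is the number of cycles of length $j$. Put $|\lambda|=\sum_jjc_j$ and $z_\lambda=\prod_jj^{c_j}c_j!$. A uniformly random permutation of $|\lambda|$ points has type $\lambda$ with probability $1/z_\lambda$. In particular, $z_\lambda$ divides $|\lambda|!$.

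Define integers $a_m(\lambda)$ by
$$A_\lambda(x)=\prod_{j\ge1}\gamma(x^j)^{c_j}=\sum_{m\ge0}a_m(\lambda)x^m .$$
They satisfy $0\le a_m(\lambda)\le2^{m+|\lambda|}$. Write $a_{\mathbf m}=\prod_ia_{m_i}$. A product of functions of this form has the same form, with the vectors concatenated.

Let $\varphi(t)$ be either $t$ or $-t/(1-t)$. For a function $F$ on cycle types, define
$$\theta_j=\frac{\varepsilon^{j-1}\varphi(t^j)}{j},\qquad \omega(\lambda)=\prod_j\frac{\theta_j^{c_j}}{c_j!},\qquad \langle F\rangle=\sum_\lambda\omega(\lambda)F(\lambda)\in\mathbb Q[[t]].$$
The sum is well defined because $\omega(\lambda)$ has order $|\lambda|$. With $\Gamma_j=\prod_{i=1}^d\gamma(x_i^j)$, expanding the exponential gives
$$\langle a_{\mathbf m}\rangle=[\mathbf x^{\mathbf m}]\exp\Big(\sum_{j\ge1}\theta_j\Gamma_j\Big).\tag{1}$$

**Definition 1 (Moment oracle).** A *moment oracle* for $(\gamma,\varepsilon,\varphi)$ receives $\mathbf m$ and $K$ in unary and returns $\langle a_{\mathbf m}\rangle$ modulo $t^{K+1}$.

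## 3 From Partition Counts to Parity Tests

We first show that partition counts provide a moment oracle. We then use that oracle to impose many parity conditions at once.

### 3.1 Computing Moments

**Lemma 1.** A moment oracle can be simulated in polynomial time

1. for $\varphi(t)=t$, from an oracle for $(\mathbf m,k)\mapsto p_k(\mathbf m)$, in all four variants;
2. for $\varphi(t)=-t/(1-t)$, from an oracle for $\mathbf m\mapsto p(\mathbf m)$, in both variants with bag parts.

*Proof.* We use the identity $(1-\varepsilon y)^{-\varepsilon}=\exp\big(\sum_j\varepsilon^{j-1}y^j/j\big)$.

For the first claim, put $y=t\mathbf x^{\mathbf v}$ and multiply over all permitted parts $\mathbf v$ and over $\mathbf v=\mathbf 0$. By (1),
$$\langle a_{\mathbf m}\rangle=(1-\varepsilon t)^{-\varepsilon}\sum_kp_k(\mathbf m)\,t^k.\tag{2}$$

For the second claim, add one entity to the bag and let $t$ mark its multiplicity. Separating the parts that contain only the new entity gives
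$$\sum_{i\ge0}p(\mathbf m,i)\,t^i=R(t)\prod_{i\ge1}(1-\varepsilon t^i)^{-\varepsilon},\qquad R(t)=[\mathbf x^{\mathbf m}]\exp\Big(\sum_j\frac{\varepsilon^{j-1}(\Gamma_j-1)}{j(1-t^j)}\Big).$$
Let $b=|\mathbf m|$. Every monomial of $\Gamma_j-1$ has degree at least $j$. Hence $R$ is a linear combination of products $\prod_j(1-t^j)^{-c_j}$ with $\sum_jjc_j\le b$. It follows that $R(t)\prod_{j\le b}(1-t^j)^{\lfloor b/j\rfloor}$ is a polynomial of degree at most $b^2$. The values $p(\mathbf m,i)$ for $0\le i\le b^2$ therefore determine $R$ as a rational function.

Now substitute $1/t$ for $t$ in this rational function. Since $1/(1-t^{-j})=\varphi(t^j)$, equation (1) gives $\langle a_{\mathbf m}\rangle=R(1/t)\exp(\sum_j\theta_j)$. This series can be expanded to order $K$ in polynomial time. ∎

In the ordinary variant, (2) is the known Burnside formula [21, Theorem 1]
$$p_{\le k}(\mathbf m)=\sum_{|\lambda|=k}\frac{a_{\mathbf m}(\lambda)}{z_\lambda}.\tag{3}$$

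### 3.2 An Exact Parity Filter

For a finite set $S$ of positive integers, let $\chi_S(\lambda)=1$ if $a_i(\lambda)$ is odd for every $i\in S$, and let $\chi_S(\lambda)=0$ otherwise. All these conditions together say that a single product is odd. A modulus-amplifying polynomial, as used by Toda [22] and Beigel and Tarui [3], turns this into an exact computation.

**Lemma 2 (Parity filter).** Given a moment oracle, $\langle\chi_S\,a_{\mathbf m}\rangle$ modulo $t^{K+1}$ can be computed in time polynomial in $K+|\mathbf m|+\max S$. Every oracle call uses the same $K$.

*Proof.* Fix $\kappa\le K$. The coefficient $[t^\kappa]\omega(\lambda)$ vanishes unless $|\lambda|\le\kappa$. In that case it equals $1/z_\lambda$ times an integer whose absolute value is at most the number of compositions of $\kappa$, hence at most $2^K$. Thus $K!\,[t^\kappa]\omega(\lambda)$ is always an integer. So is $Y=K!\,[t^\kappa]\langle\chi_Sa_{\mathbf m}\rangle$, and
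$$|Y|\le K!\,(K+1)\,2^K\,2^{(K+1)|\mathbf m|}.$$
Choose a polynomially bounded $h$ such that $2^{h-1}$ exceeds this bound.

Let $Q(y)=1-(1-y^h)^h$. Modulo $2^h$, this polynomial is $0$ at even integers and $1$ at odd integers. With $a_S=\prod_{i\in S}a_i$, we obtain
$$Y\equiv K!\,[t^\kappa]\big\langle Q(a_S)\,a_{\mathbf m}\big\rangle\pmod{2^h}.$$
The right side is a linear combination of coefficients of the $h$ moments $\langle a_S^{\,hi}a_{\mathbf m}\rangle$, $i\in[h]$. Each belongs to a bag of polynomial size. The residue of $Y$ modulo $2^h$ determines $Y$. ∎

## 4 Cycle Types Modulo Two

This section computes the total weight of the cycle types for which $a_1,\dots,a_{M-1}$ have prescribed parities, where $M\ge2$ is a cutoff.

We work in the group $\mathcal G$ of series over $\mathbb F_2$ with constant term $1$, taken modulo $x^M$. Let $\gamma_j\in\mathcal G$ be the image of $\gamma(x^j)$. Then $\gamma_j^2=\gamma_{2j}$, and $\gamma_j=1$ for $j\ge M$. Since $\gamma_j=1+x^j+\cdots$, comparing coefficients in increasing degree shows that every element of $\mathcal G$ equals $\gamma_D=\prod_{j\in D}\gamma_j$ for exactly one $D\subseteq[M-1]$. Define $D(\lambda)$ by $A_\lambda=\gamma_{D(\lambda)}$ in $\mathcal G$.

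For odd $j$, call $\{j,2j,4j,\dots\}$ the *chain* with *root* $j$, and let $s_j$ be the number of its members below $M$. The cycles whose lengths lie in this chain contribute $\gamma_j^{C}$ to $A_\lambda$, where $C=\sum_i2^ic_{2^ij}$. As in Glaisher's bijection, the binary digits of $C$ give the members of $D(\lambda)$ in the chain. Thus $D(\lambda)=D$ if and only if
$$\sum_i2^ic_{2^ij}\equiv C_j(D):=\sum_{i:\,2^ij\in D}2^i\pmod{2^{s_j}}\qquad\text{for every odd }j.\tag{4}$$

For $0\le C<2^s$, define series in $\mathbb Q[y][[\tau]]$ by
$$W_{s,C}(y,\tau)=\sum_{\substack{b_0,b_1,\ldots\ge0\\ \sum_i2^ib_i\equiv C\ (\mathrm{mod}\ 2^s)}}\ \prod_i\frac1{b_i!}\left(\frac{\varepsilon^{2^i-1}\,y\,\varphi(\tau^{2^i})}{2^i}\right)^{b_i},\qquad w_{s,C}=\frac{W_{s,C}}{W_{s,0}}.$$
The sum is over finitely supported sequences, and $W_{s,0}$ has constant term $1$. Finally, put
$$w(D)=\prod_{j\text{ odd}}w_{s_j,C_j(D)}(1/j,\,t^j).$$
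Then $w(\emptyset)=1$, and $w(D\cup D')=w(D)w(D')$ whenever no chain meets both $D$ and $D'$.

**Lemma 3 (Weights of parity patterns).**

1. There is a series $W$ with constant term $1$ such that $\sum_{\lambda:\,D(\lambda)=D}\omega(\lambda)=W\,w(D)$ for every $D\subseteq[M-1]$.
2. The denominators in the polynomial $[\tau^i]\,w_{s,C}(y,\tau)$ have no prime factor greater than $i$.
3. Let $j$ be odd and $C\ge1$. If $jC=1$, or if $jC$ has an odd prime factor, then $w_{s,C}(1/j,\tau)$ has order exactly $C$.

*Proof.* The conditions (4) involve disjoint sets of cycle lengths, so the sum in the first claim factors over chains. The factor for the root $j$ is $W_{s_j,C_j(D)}(1/j,t^j)$. Take $W=\prod_{j\text{ odd}}W_{s_j,0}(1/j,t^j)$.

The property in the second claim holds for $W_{s,C}$ by its definition. It is preserved by products and by inversion of series with constant term $1$.

For the third claim, no power below $\tau^C$ occurs, and the coefficient of $\tau^C$ is
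$$\sum_{\sum_i2^ib_i=C}\ \frac{\pm1}{j^{\sum_ib_i}\prod_i2^{ib_i}\,b_i!}.\tag{5}$$
If $jC=1$, this is $\pm1$. Otherwise let $\pi$ be an odd prime dividing $jC$. The term with $b_0=C$ has denominator $j^CC!$. Every other term has $\sum_ib_i\le C-1$, so the odd part of its denominator divides $j^{C-1}(C-1)!$. The first term therefore has strictly smaller $\pi$-adic valuation than all the others, and the sum is nonzero. ∎

Let $D_0$ be the set with $\gamma_{D_0}=1/(1+x)$, the element of $\mathcal G$ whose coefficients all equal $1$. For bag parts, $D_0=\{1\}$. For set parts, $D_0$ consists of all powers of two below $M$. In both cases $C_1(D_0)$ is odd and less than $2M$. By Lemma 3,
$$\langle\chi_{[M-1]}\rangle=W\,w(D_0)\ \text{ is nonzero and has order less than }2M.\tag{6}$$

## 5 Hardness of Counting Bag Partitions

Fix any $(\gamma,\varepsilon,\varphi)$ and a graph $G=([r],E)$ with $r\ge2$. This section counts the independent sets of $G$ with a moment oracle. The encoding produces a sum over vertex subsets in which every vertex and edge has its own weight. The decoding makes these weights uniform modulo a prime.

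### 5.1 Encoding a Graph

Let $q$ be an odd prime, to be chosen later. For $v\in[r]$, put
$$n=4r+1,\quad \delta_v=(2r+1)v^2+v,\quad L=n+2\delta_r,\quad n_v=n+8q(L+\delta_v),\quad M=24qL.$$
The sum $\delta_u+\delta_v$ determines $u+v$ and $u^2+v^2$, and hence $\{u,v\}$. So the sums $n_u+n_v$ with $u\le v$ are distinct and differ by at least $8$. The same holds for the numbers $n_v$.

For $u<v$, write $n_{uv}=n_u+n_v$. Define the *blocks*
$$J_v=\{n_v,\ n_v+1,\ 2n_v,\ 2n_v+1,\ 2n_v+2\},\qquad J_{uv}=\{n_{uv},\ n_{uv}+1,\ n_{uv}+2\}.$$
We call $n_v$ and $n_v+1$ *low*. They lie strictly between $M/3$ and $M/2$. The other members of blocks are *high*, and lie strictly between $2M/3$ and $M$.

The blocks are pairwise disjoint. If two distinct block members lie in one chain, they are a low number and its double, so they belong to the same block. Every block member exceeds $4$ and is not divisible by $8$, so it is not a power of two. Hence no chain meets two of the sets $D_0$, $J_v$, $J_{uv}$.

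The graph enters through the positions that we leave untested:
$$T=\{n_v,\,2n_v: v\in[r]\}\ \cup\ \{n_{uv},\,n_{uv}+1: u<v,\ uv\notin E\},\qquad S=[M-1]\setminus T.$$
Table 1 lists the possible intersections of $D(\lambda)$ with each block, in terms of a vertex set $I\subseteq[r]$. The last column names the sum of $w$ over the sets in that row.

**Table 1.** Permitted intersections with the blocks.

| Block | Case | Permitted intersections | Weight |
|---|---|---|---|
| $J_v$ | $v\notin I$ | $\emptyset$ and $\{2n_v,2n_v+1\}$ | $\alpha_v$ |
| $J_v$ | $v\in I$, bag parts | $\{n_v,n_v+1,2n_v+2\}$ and $J_v$ | $\rho_v$ |
| $J_v$ | $v\in I$, set parts | $\{n_v,n_v+1,2n_v\}$ and $\{n_v,n_v+1,2n_v+1\}$ | $\rho_v$ |
| $J_{uv}$ | $uv\in E$, both ends in $I$ | $\{n_{uv},n_{uv}+2\}$ | $\beta_{uv}$ |
| $J_{uv}$ | $uv\in E$, otherwise | $\emptyset$ | $1$ |
| $J_{uv}$ | $uv\notin E$ | the four subsets of even size | $\nu_{uv}$ |

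**Proposition 1 (Correctness of the encoding).** We have
$$Z(t):=\frac{\langle\chi_S\rangle}{\langle\chi_{[M-1]}\rangle}=\Big(\prod_{uv\notin E}\nu_{uv}\Big)\sum_{I\subseteq[r]}\ \prod_{v\notin I}\alpha_v\prod_{v\in I}\rho_v\prod_{\substack{uv\in E\\u,v\in I}}\beta_{uv}.\tag{7}$$

*Proof.* We have $\chi_S(\lambda)=1$ exactly when, for a necessarily unique $T'\subseteq T$,
$$A_\lambda=\frac1{1+x}+\sum_{i\in T'}x^i=\gamma_{D_0}\Big(1+\sum_{i\in T'}x^i(1+x)\Big)\quad\text{in }\mathcal G.$$
Let $I=\{v:n_v\in T'\}$ and $f_v=1+x^{n_v}(1+x)$. Modulo $x^M$, a product of three low monomials vanishes. So does the product of a high monomial with a low or high one. In particular, $\gamma_i=1+x^i$ and $\gamma_i^2=1$ for high $i$. Using $(1+x)^2=1+x^2$, we get
$$\prod_{v\in I}f_v=1+\sum_{v\in I}x^{n_v}(1+x)+\sum_{\substack{u<v\\u,v\in I}}x^{n_{uv}}(1+x^2).$$
Therefore
$$A_\lambda=\gamma_{D_0}\ \prod_{v\in I}f_v\ \prod_{\substack{u<v\\u,v\in I}}\gamma_{n_{uv}}\gamma_{n_{uv}+2}\ \prod_{\substack{i\in T'\\ i\text{ high}}}\gamma_i\gamma_{i+1}.$$

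For bag parts, $\gamma_{n_v}\gamma_{n_v+1}=f_v+x^{2n_v}(1+x+x^2)$, so $f_v=\gamma_{J_v}$. For set parts, $\gamma_{n_v}\gamma_{n_v+1}=f_v+x^{2n_v+1}$, so $f_v=\gamma_{\{n_v,n_v+1,2n_v+1\}}$.

Each high $i\in T'$ toggles the membership of $i$ and $i+1$ in $D(\lambda)$. In $J_v$ the only available toggle is $\{2n_v,2n_v+1\}$. In the block of an edge there is none. In the block of a non-edge, the two toggles produce each even subset exactly once, whether or not $u,v\in I$.

Thus the sets $D(\lambda)$ that pass the test are exactly the unions of $D_0$ with one permitted intersection per block, for some $I$. Each arises once. Lemma 3(1), the multiplicativity of $w$, and (6) now give (7). ∎

### 5.2 Decoding

Let $\sigma$ denote $2n_v$ for a block $J_v$, and $n_{uv}$ for a block $J_{uv}$. Then $\sigma\equiv2n\pmod{8q}$, and in particular $\sigma\equiv2\pmod 8$. The block meets exactly three chains. Table 2 gives their roots $j$ and assigns each a *reduced root* $\bar\jmath$.

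**Table 2.** The three chains that meet a block.

| Root $j$ | $s_j$ | Reduced root $\bar\jmath$ |
|---|---|---|
| $\sigma/2$ | $2$ | $n$ |
| $\sigma+1$ | $1$ | $2n+1$ |
| $(\sigma+2)/4$ | $3$ | $(n+1)/2$ |

Every reduced root is odd and greater than one. The ratio $j/\bar\jmath$ equals $(\sigma+i)/(2n+i)$ for some $i\in\{0,1,2\}$. Hence
$$j\equiv\bar\jmath\pmod q,\qquad \frac M{5n}<\frac j{\bar\jmath}<M.\tag{8}$$

Each weight in Table 1 is a sum of products of series $w_{s,C}(1/j,t^j)$. Replace each such series by $w_{s,C}(1/\bar\jmath,X^{\bar\jmath})$. This turns $\alpha_v,\rho_v,\beta_{uv},\nu_{uv}$ into four series $\alpha,\rho,\beta,\nu\in\mathbb Q[[X]]$ that do not depend on $u$, $v$ or $q$. They can be expanded to any unary precision in polynomial time, because $s\le3$ and $W_{s,C}$ is the coefficient of $\xi^C$ in
$$\exp\Big(\sum_i\xi^{2^i}\varepsilon^{2^i-1}y\,\varphi(\tau^{2^i})/2^i\Big)\bmod(\xi^{2^s}-1).$$

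By Lemma 3(3), each set in Table 1 contributes a series whose order is the sum of its members after every $n_v$ is replaced by $n$. Consequently:

- $\alpha$ and $\nu$ have constant term $1$;
- $\beta$ has order $4n+2$;
- $\rho$ has order $4n+3$ for bag parts and $4n+1$ for set parts, since its second summand has the larger order $8n+4$ or $4n+2$, respectively.

For $0\le i\le r$ and $0\le e\le|E|$, let $N_{i,e}$ be the number of $i$-element vertex sets that induce $e$ edges, and put
$$F_{i,e}=\nu^{\binom r2-|E|}\,\alpha^{r-i}\rho^i\beta^e.$$
This series has order $(4n+2)(i+e)\pm i$, with the sign fixed by the variant. Since $i\le r<4n+2$, **these orders are pairwise distinct**. They are all at most $P=(4n+3)(r+r^2)$.

**Lemma 4 (Uniform weights modulo $q$).** Suppose $q>5nP$, and write $Z(t)=\sum_\kappa\zeta_\kappa t^\kappa$. Then the denominator of $\zeta_\kappa$ is prime to $q$ for all $\kappa\le PM$, and
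$$\sum_{\kappa\le PM}\zeta_\kappa\,X^{\kappa\bmod q}\equiv\sum_{i,e}N_{i,e}\,F_{i,e}(X)\pmod{q,\ X^{P+1}}.\tag{9}$$

*Proof.* In the right side of (7), replace $(1/j,t^j)$ by indeterminates $(y_j,\tau_j)$ for each root $j$, and expand in the $\tau_j$. A typical term is $g(\mathbf y)\prod_j\tau_j^{d_j}$. By Lemma 3(2), the denominators in the polynomial $g$ have no prime factor above $\max_jd_j$.

Substituting $(1/j,t^j)$ recovers $Z$ and gives this term the exponent $\kappa=\sum_jd_jj$. Substituting $(1/\bar\jmath,X^{\bar\jmath})$ yields the right side of (9) and gives it the exponent $\bar\kappa=\sum_jd_j\bar\jmath$.

If $\bar\kappa\le P$, then $\kappa\le PM$ by (8). So the left side of (9) includes every term needed on the right.

Conversely, if $\kappa\le PM$, then $\bar\kappa\le5nP<q$ by (8). Hence $\kappa\bmod q=\bar\kappa$, and every $d_j$ is less than $q$. Also $j\equiv\bar\jmath\not\equiv0\pmod q$ for every root. The two values of $g$ are therefore defined and equal modulo $q$. Summing over all terms proves the lemma. ∎

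### 5.3 The Completeness Theorem

**Theorem 1.** With multiplicities written in unary, the following functions are #P-complete under polynomial-time Turing reductions:

1. $(\mathbf m,k)\mapsto p_k(\mathbf m)$, in each of the four variants;
2. $\mathbf m\mapsto p(\mathbf m)$, in both variants with bag parts.

*Proof.* A partition has a unique representation as a lexicographically sorted list of at most $|\mathbf m|$ parts. All six functions are therefore in #P. By Lemma 1 and (F1), it remains to count the independent sets of $G$ in polynomial time with a moment oracle.

The leading coefficients of $\rho$ and $\beta$ are nonzero. Each is a product of two numbers of the form (5), with $C\le6$ and root at most $n$. Their numerators and denominators are thus bounded by a polynomial in $r$, and have $O(\log r)$ prime factors. Take the $r+1$ smallest primes $q>5nP$ that divide none of them. By Chebyshev's estimates, these primes are polynomially bounded in $r$.

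For each such $q$, build $M$ and $S$ as in Section 5.1. Use Lemma 2 to compute $\langle\chi_S\rangle$ and $\langle\chi_{[M-1]}\rangle$ with $K=PM+2M$. By (6), division gives $Z(t)$ modulo $t^{PM+1}$, and hence the left side of (9).

The series $F_{i,e}$ have distinct orders, all at most $P$, and their leading coefficients are nonzero modulo $q$. So (9) is a nonsingular triangular system over $\mathbb F_q$, and it determines every $N_{i,e}$ modulo $q$.

The product of the primes exceeds $2^r$. The Chinese remainder theorem now gives $\sum_iN_{i,0}$, the number of independent sets of $G$. ∎

**Corollary 1.** Computing the number of unordered factorizations of a binary integer $N$ into factors greater than one is #P-complete under polynomial-time Turing reductions. Hardness holds even when the prime factorization of $N$ is given and all its primes are $O(\log N)$. The same is true for factorizations into distinct factors.

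*Proof.* A factorization is a sorted list of at most $\log_2N$ integers, which gives membership in #P.

Given $\mathbf m$ with positive entries, let $N=\prod_{i\le d}\pi_i^{m_i}$, where $\pi_i$ is the $i$th prime. Taking exponent vectors is a bijection from the factorizations of $N$ to the partitions of $\mathbf m$, and it preserves distinctness. The binary length of $N$ is $O(|\mathbf m|\log(d+1))$. Finally, $\pi_d=O(\log N)$ by Chebyshev's estimates, since $N\ge\pi_1\cdots\pi_d$. Apply Theorem 1(2). ∎

## 6 The Dependence on the Number of Parts

There are $2^{O(\sqrt k)}$ cycle types of size $k$, so (3) computes the ordinary count $p_{\le k}(\mathbf m)$ in time $2^{O(\sqrt k)}|\mathbf m|^{O(1)}$. This section proves that the exponent $1/2$ is optimal under ETH. We can now afford quasi-polynomially many queries, but must encode $r$ vertices with $k$ only slightly above $r^2$.

Call a labelling of the vertices of a graph by distinct positive integers $b_i$ *separating* if, for every edge $ij$, the equation $b_{i'}+b_{j'}=b_i+b_j$ implies $\{i',j'\}=\{i,j\}$. The next lemma is proved in Appendix A.

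**Lemma 5 (Short separating labels).** Fix an integer $g\ge1$. Given an $r$-vertex graph $G$ of maximum degree three, one can compute in polynomial time a graph $G'$, a separating labelling of $G'$, and the difference between the independence numbers of $G'$ and $G$. The number of vertices of $G'$ is divisible by four and is $O(r^{1+1/g})$. The labels are $O(r^{1+8/g})$.

**Theorem 2.** Assume ETH. For every $\eta>0$, no algorithm computes the ordinary count $p_{\le k}(\mathbf m)$ in time $2^{O(k^{1/2-\eta})}|\mathbf m|^{O(1)}$.

*Proof.* Suppose such an algorithm exists, with $\eta<1/2$. By (3), it provides a moment oracle for the ordinary variant with $\varphi(t)=t$. Here $[t^k]\langle F\rangle=\sum_{|\lambda|=k}F(\lambda)/z_\lambda$.

Choose $g$ with $(2+9/g)(1/2-\eta)<1$, and apply Lemma 5 to an instance of (F2). Let $G'$ have vertex set $[s]$ and labels $b_1<\dots<b_s$. It suffices to decide whether $G'$ has an independent set of a given size $u\le s$. Put
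$$U=3(b_s+1),\qquad \ell_i=10U+3b_i,\qquad k=1+8U+\sum_{i=1}^s\ell_i+u.$$
Then $k=O(sU)=O(r^{2+9/g})$. All cycle types below have size $k$.

*Removing short cycles.* We have $a_1=c_1\le k$. When $c_1=1$, the number $a_m$ counts the multisets of the remaining cycles whose total length is at most $m$, including the empty multiset. If moreover $a_J=1$, there is no cycle with length in $(1,J]$. For $m<3(J+1)$ these multisets then have at most two members, so $a_m\le H:=(k+1)^2$.

Impose the following $O(\log k)$ equalities, in this order:
$$\begin{gathered}a_1=1,\qquad a_{2^i}=1\ \ (2\le2^i<8U),\qquad a_{8U-1}=1,\\ a_{8U}=2,\qquad a_{10U-1}=2,\qquad a_{11U-1}=2+s,\qquad a_{20U-1}=3+2s.\end{gathered}\tag{10}$$
By the preceding paragraph, each left side is at most $H$ whenever the earlier equalities hold. For each equality, take the Lagrange polynomial on $\{0,\dots,H\}$ that is $1$ at the required value and $0$ at the others. Let $\Pi(\lambda)$ be the product of these polynomials, evaluated at the respective left sides. The first equality that fails contributes a zero factor. Hence $\Pi$ is the indicator of (10).

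Expanding $\Pi$ gives $k^{O(\log k)}$ monomials $a_{\mathbf m}$, each with $|\mathbf m|=k^{O(1)}$. By Lemma 2, for any $S\subseteq[30U]$ we can compute
$$\sum_{|\lambda|=k}\frac{\Pi(\lambda)\chi_S(\lambda)}{z_\lambda}\tag{11}$$
in time $k^{O(\log k)}\,2^{O(k^{1/2-\eta})}=2^{o(r)}$.

The equalities (10) say that the cycles shorter than $20U$ are exactly the following: one fixed point, one cycle of length $8U$, and $s$ cycles with lengths $y_1\le\dots\le y_s$ in $[10U,11U)$. For the last equality, note that these cycles already give $3+2s$ multisets of total length below $20U$, namely those with totals $0$, $8U$, $y_i$, $16U$ and $8U+y_i$.

*Choosing vertices.* Let $Y_1(m)=\#\{i:y_i\le m\}$. For $10U\le m<11U$,
$$a_m=2+Y_1(m),\qquad a_{m+8U}=3+s+Y_1(m).$$
These have opposite parities. By putting either $m$ or $m+8U$ into $S$, we can prescribe either parity of $Y_1(m)$. For every $i$, prescribe $Y_1(\ell_i-1)\equiv i-1$ and $Y_1(\ell_i+1)\equiv i$ modulo $2$.

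Each of the $s$ disjoint pairs $\{\ell_i,\ell_i+1\}$ then contains an odd number of the $s$ lengths. So $y_i=\ell_i+x_i$ with $x_i\in\{0,1\}$. The total length left for other cycles is $u-\sum_ix_i\le s<20U$. Hence there are no other cycles, and $\sum_ix_i=u$.

*Checking edges.* Let $Y_2(m)=\#\{i\le j:y_i+y_j\le m\}$. The multisets with total length in $[20U,30U)$ have totals
$$y_i+y_j\in[20U,22U),\quad 24U,\quad 16U+y_i\in[26U,27U),\quad 8U+y_i+y_j\in[28U,30U).$$
For $20U\le m<22U$, it follows that
$$a_m=3+2s+Y_2(m),\qquad a_{m+8U}=4+3s+\binom{s+1}2+Y_2(m).$$
As $4$ divides $s$, these too have opposite parities. So we can prescribe either parity of $Y_2(m)$.

The sums $\ell_{i'}+\ell_{j'}$ are all congruent modulo $3$, and the labelling is separating. For an edge $ij$ we therefore have
$$Y_2(\ell_i+\ell_j+1)=\#\{i'\le j':\ell_{i'}+\ell_{j'}<\ell_i+\ell_j\}+1-x_ix_j.$$
The first term is a known constant. For each edge, prescribe the parity that corresponds to $x_ix_j=0$.

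A cycle type that contributes to (11) now gives an independent set $\{i:x_i=1\}$ of size $u$. Conversely, such a set gives the cycle type with lengths $1$, $8U$ and $\ell_i+x_i$, which has size $k$ and passes every test. Thus (11) is positive exactly when $G'$ has an independent set of size $u$. This contradicts (F2). ∎

## 7 Consequences for Liftability

Table 3 lists the choice, arrangement and grouping constructors of Cofola, each applied once to an initialized source with no constraints. Here $B$ has multiplicities $\mathbf m$, $S$ is a set of $d$ entities, and all numbers are unary. Rows for $B$ include sets as a special case. Every formula shown is classical and can be evaluated in polynomial time.

**Table 3.** Counts for single constructors.

| Constructor | Count |
|---|---|
| `choose(B, k)` | $[x^k]\prod_i(1+x+\dots+x^{m_i})$ |
| `choose_replace(S, k)` | $\binom{d+k-1}{k}$ |
| `tuple(B)`, `sequence(B)` | $(\sum_im_i)!/\prod_im_i!$ |
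| `choose_tuple(B, k)`, `choose_sequence(B, k)` | $k!\,[x^k]\prod_i\sum_{j\le m_i}x^j/j!$ |
| their variants with replacement from `S` | $d^k$ |
| `compose(B, k)` | $\prod_i\binom{m_i+k-1}{m_i}$ |
| `partition(S, k)` | $\sum_{i\le k}\left\{{d\atop i}\right\}$ |
| `partition(B, k)` | **#P-complete** |

The last row follows from Theorem 1 and $p_k=p_{\le k}-p_{\le k-1}$. Unless $\mathrm{FP}=\#\mathrm P$, it is the only intractable row.

This program belongs to the supported fragment of [25]. So, under the same assumption, no choice of encoding, symbol sharing or WFOMC algorithm makes that fragment polynomial in the unary program size. Under ETH, no such choice improves the exponent $1/2$ attained by (3). This is consistent with [25, Section 6.2], where the number of parts is fixed.

## 8 Related Work

### 8.1 Lifted Combinatorial Counting

Totis, Davis, De Raedt and Kimmig [23] introduced CoLa and a lifted solver for configurations over sets and multisets. Cofola [25] adds dependent objects and compiles them to WFOMC. Known lower bounds for WFOMC encode a computation or a formula in the sentence [2]. Our lower bounds concern one unconstrained combinatorial operation, and do not depend on its logical encoding.

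### 8.2 Multiset Partitions and Factorizations

The multiplicative partition function has been studied for its growth [6, 16] and its congruence properties [19]. Cheema and Motzkin [7] gave recurrences for partitions of vectors, Bender [4] studied the four variants asymptotically, and Knuth [13] describes how to list multiset partitions. Formula (3) and its analogue for distinct parts appear in Sprittulla [21], who also derives an equivalent formula of Fedorov and notes that the number of terms grows exponentially in $\sqrt k$. We know of no earlier hardness result for the unconstrained counts.

### 8.3 Orbit Counting and Prescribed Margins

Goldberg [10] proved that counting orbits is #P-hard when a permutation group is part of the input, and Pak and Zhang [17] place many orbit-counting problems in counting classes. In our problem the group is always the full symmetric group on the parts.

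The closest recent work is by Liu and Meng [14]. They prove that counting matrices with unary row and column sums is #P-complete, and report an independent proof by Panova. Their reduction also repeats input entries and works modulo primes. It uses the column sums as the bin capacities of a 3-Partition instance. In Cofola terms, it concerns `compose` with prescribed part sizes, and without those sizes the count is the product in Table 3. The hardness of plethysm coefficients [9] likewise involves parts of a prescribed size. In Theorem 1 the part sizes are free, and the hardness comes from identifying permutations of the parts.

### 8.4 Sources of the Techniques

Lemma 2 borrows modulus amplification from [3, 22]. The numbers $\delta_v$ form a Sidon set in the style of Erdős and Turán [8]. Appendix A combines permutation routing in product networks [1], Behrend's use of squared norms to separate sums [5], and Poljak's observation on subdivided edges [18]. High-dimensional grids were used for ETH lower bounds by Marx and Sidiropoulos [15].

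## 9 Conclusion

Identical copies and unlabelled groups are each easy to handle alone, but together they make exact counting #P-complete. This determines the complexity of the multiplicative partition function and of unconstrained bag partitions in Cofola. Under ETH, the Burnside formula already has the best possible exponent of $k$.

Two cases remain open. For parts that must be sets, our proof needs the number of parts in the input, because the substitution $t\mapsto1/t$ in Lemma 1 relies on bag parts. Also, our hard bags have an unbounded number of different multiplicities. We do not know the complexity of partitioning $d$ exchangeable entities of a common multiplicity $m$ when $d$, $m$ and $k$ all grow.

## Appendix A: Proof of Lemma 5

Let $b=\lceil r^{1/g}\rceil$, and place each vertex $v$ of $G$ at its own point $\mathbf p_v$ of the grid $[b]^g$. Constants in this proof may depend on $g$.

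*Routing.* Every permutation of $[b]^g$ can be carried out in $2g-1$ rounds, each a permutation that changes only one coordinate. The sequence of coordinates depends only on $g$. This is clear for $g=1$.

For $g>1$, view the grid as $b^{g-1}$ lines in the last direction. Form the bipartite multigraph with one edge per point, joining its source line to its destination line. This graph is $b$-regular, so by König's theorem it has a proper $b$-edge-colouring, computable in polynomial time. First move each point along its line to the layer given by its colour. Then move all points to their destination lines within their layers, using $2g-3$ rounds by induction. One more round along the lines finishes the permutation.

Split the edges of $G$ greedily into five matchings. For each matching, route the involution that exchanges the ends of its edges, and follow one end of each edge along axis-parallel segments. This gives every edge a grid walk between its ends with at most $2gb$ points. In one round, at most $b$ walks use any line in that round's direction. So every point lies on at most $10gb$ walks.

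Shorten the walks to paths. Each meets fewer than $c=20g^2b^2$ others. Colour the paths greedily with colours in $[c]$ so that paths sharing a point have different colours.

*The graph $G'$.* Consider the host graph on the pairs $(\mathbf p,h)$ with $\mathbf p\in[b]^g$ and $0\le h\le2c+3$. Two distinct pairs are adjacent if they have the same point, or if they have the same $h$ and their points are at distance one.

Represent $v$ by $(\mathbf p_v,0)$. Represent an edge $uv$ whose path has colour $h$ by
$$(\mathbf p_u,0),\ (\mathbf p_u,h),\ \dots,\ (\mathbf p_v,h),\ (\mathbf p_v,0),$$
where the middle section follows its grid path. If the number of interior vertices is odd, insert $(\mathbf p_v,h+c)$ before the last vertex. These host paths are internally disjoint.

Let $G'$ consist of the vertices $(\mathbf p_v,0)$ and these paths. Add up to three isolated vertices with $h>2c$ to make the number of vertices divisible by four. Then $G'$ has $O(rb)=O(r^{1+1/g})$ vertices.

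Subdividing an edge twice raises the independence number by exactly one [18], and so does adding an isolated vertex. The difference between the independence numbers of $G'$ and $G$ is therefore known.

*The labels.* Label $(\mathbf p,h)$ by the mixed-radix integer with digits
$$p_1,\ \dots,\ p_g,\quad \|\mathbf p\|^2,\quad h,\quad h^2,$$
where each radix is one more than twice the largest possible digit in its position. The labels are distinct, positive, and of size $O(b^g\cdot b^2\cdot b^2\cdot b^4)=O(r^{1+8/g})$.

Adding two labels causes no carries. Their sum thus determines $\mathbf p+\mathbf p'$, the multiset $\{h,h'\}$, and
$$\|\mathbf p-\mathbf p'\|^2=2\|\mathbf p\|^2+2\|\mathbf p'\|^2-\|\mathbf p+\mathbf p'\|^2.$$
If the distance is zero, these data determine the two host vertices. If the distance is one and $h=h'$, then $\mathbf p+\mathbf p'$ has exactly one odd coordinate, and again the two vertices are determined. Every edge of $G'$ is of one of these two kinds, so the labelling is separating. ∎
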